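\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem*{thms}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On random initialization of variational inference for topic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational EM is a standard way to fit a topic model, and it is normally started at random. Its convergence guarantees, beginning with those of Awasthi and Risteski, require a starting point that already carries information about every topic. We analyze the unmodified updates of Blei, Ng and Jordan from random starting points, for documents of fixed length over a large vocabulary.

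Our main result is that from the usual random start, the algorithm returns its own random numbers. On any corpus in which every word has many different neighbors and documents seldom repeat a word, almost every word ends up in the topic that happened to give it the largest initial weight. With $K$ topics and Dirichlet parameter $\alpha\ge1$, this holds for documents of length up to a constant times $K\alpha$. It holds for every length once $\alpha$ exceeds a polynomial in $K$. More documents do not help.

The cause is the size of the initial perturbation. For corpora drawn from a topic model on $N$ words of comparable frequencies, we find a sharp threshold $N^{-\ell_c}$, with $\ell_c$ explicit. Above it, no iterate is ever correlated with the true topics. Below it, correlation appears. For nearly disjoint topics and an exchangeable prior, all $K$ topics are then recovered in $O(\log N)$ rounds, even from two-word documents, provided $K=2$ or $\alpha$ is chosen large. Seeding with a bounded number of randomly chosen documents works as well.

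The proofs follow a race between the influence of a word on its own topic assignment and the influence of its neighbors. The main technical step is an inequality showing that the first of these amplifies any preference a word already has.
\end{abstract}

\section{Introduction}

Iterative methods for latent variable models are usually analyzed in two parts: some procedure finds a rough estimate, and the iteration is shown to refine it. In practice the first part is usually skipped. One draws the starting point at random and runs the updates.

Much less is known about this use. EM converges globally for a balanced mixture of two Gaussians \citep{xu,daskalakis}. With more components it can fail from most random starts \citep{jin}, and known guarantees fit extra components \citep{zhou}. \citet{sarkar} describe when random starts help mean field inference in block models with two communities. For topic models, \citet{ar} gave the first proof that variational inference can reach the true parameters. Their updates are thresholded and simplified for long documents. They start from the correct supports, or from one nearly pure document per topic supplied by the user.

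We study the original updates of \citet{blei}, on documents of fixed length, from starts that use no knowledge of the topics. The outcome depends on a quantity that seems harmless, the amplitude of the initial noise. At the usual amplitude, the algorithm converges to a partition of the vocabulary which is determined by the noise and ignores the corpus. At a polynomially small amplitude, the same algorithm on the same corpus can find every topic. We locate the transition exactly.

\section{Topic models}

A topic model on $N$ words consists of topics $\beta^*_i$, which are distributions over the words, and a prior on topic proportions. To generate a document, one draws proportions $\gamma^*$ from the prior and then draws $n$ words independently from $\sum_i\gamma^*_i\beta^*_i$. An \emph{anchor word} is a word that appears in only one topic.

Moment methods learn such models from very short documents \citep{agm,anandkumar}, so the failures we prove are failures of the algorithm alone. Most theory for variational inference concerns the global optimum of its objective \citep{pati,wangblei,zhong}. Dynamics are treated by \citet{ar}, and for a related alternating method by \citet{llr}, from informed starts. \citet{lancichinetti} found in experiments that randomly started variational inference can be inaccurate and irreproducible even when the topics have disjoint vocabularies.

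The closest negative result is that of \citet{gjm}. In a Gaussian analogue of the model, they show that the uninformative fixed point of naive mean field can be unstable, so that the algorithm reports structure when the data contain no information. They trace this to a self-reaction term, which the TAP free energy corrects. A term of the same kind drives our results. Here it prevents learning when the data contain as much information as one likes, and we determine where the iterates end up. Informally, we prove the following. Sections~\ref{s:one}--\ref{s:seed} give the precise statements.

\begin{thms}
In the parameter ranges given below, variational EM with the usual random initialization converges to a random partition of the vocabulary, whatever the corpus says. It picks up information about the true topics exactly when the initial noise is smaller than an explicit power of $N$. Below that threshold, or with random seed documents, it recovers symmetric models with nearly disjoint topics.
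\end{thms}

\section{Variational relaxation for learning topic models}

The corpus has $D$ documents of $n\ge2$ words each, and every word of the vocabulary occurs in it. The algorithm fits $K\ge2$ topics with a symmetric Dirichlet parameter $\alpha\ge1$. The user chooses $\alpha$, and it need not match the data. Throughout, $K,n,\alpha$ are fixed and $N\to\infty$. Let $\psi$ be the digamma function. One round consists of two steps.
\begin{itemize}
\item E-step: for each document $(w_1,\dots,w_n)$, iterate to convergence
\[
\phi_{s,k}\propto\beta^t_{k,w_s}e^{\psi(\gamma_k)},\qquad \gamma_k=\alpha+\sum_{s=1}^n\phi_{s,k}.
\]
\item M-step: set $\beta^{t+1}_{k,j}$ proportional to the sum of $\phi_{s,k}$ over all occurrences of word $j$.
\end{itemize}

\subsection{The updates in terms of word profiles}

The E-step sees $\beta$ only through the \emph{profiles} $q_{j,k}=\beta_{k,j}/\sum_{k'}\beta_{k',j}$. Each $q_j$ lies in the simplex $\Delta\subset\R^K$, whose vertices we call $e_k$ and whose center we call $u$. For a document whose words have profiles $q_1,\dots,q_n$, the E-step has a unique limit (Lemma~\ref{l:estep}). At that limit put
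\[
\theta_k=e^{\psi(\gamma_k)},\qquad v_{s,k}=\frac{\theta_k}{q_s\cdot\theta},\qquad\text{so that}\quad \phi_{s,k}=q_{s,k}v_{s,k}.
\]

Let $(w_1,\dots,w_n)$ be a uniformly random document of the corpus, with its words in random order. Define the word frequencies $m_j=\Pr[w_1=j]$ and the co-occurrence matrix $P_{j,j'}=\Pr[w_2=j'\mid w_1=j]$. Let $\Pi$ be the matrix with all rows equal to $m$. With
\[
V_j(q)=\E[v_1(q_{w_1},\dots,q_{w_n})\mid w_1=j],\qquad r_{j,k}=q_{j,k}V_{j,k},\qquad \pi=\sum_jm_jr_j,
\]
the M-step gives $\beta_{k,j}=m_jr_{j,k}/\pi_k$. A round is therefore exactly the map
\[
q^{t+1}=T(q^t),\qquad T(q)_{j,k}\propto r_{j,k}/\pi_k .
\]

\subsection{Two growth rates}

The state in which every profile equals $u$ is a fixed point. The linearization of $T$ there is
\begin{equation}\label{e:L}
L=(I-\Pi)\big((1+b)I+b(n-1)P\big),\qquad b=\Big(\frac{K}{\psi'(\alpha+n/K)}-n\Big)^{-1}>0 .
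\end{equation}
The term $bI$ is the reaction of a word to itself: the word shifts $\gamma$, and $\gamma$ shifts the word. Because of it, even pure noise grows, at rate $\lambda_0$. A mean-zero eigenvector of $P$ with eigenvalue $\rho>0$ grows at the larger rate $\lambda_1$. Here
\begin{equation}\label{e:rates}
\lambda_0=1+b,\qquad \lambda_1=1+b+b(n-1)\rho,\qquad\text{and we set}\quad \zeta=\frac{\log(\lambda_1/\lambda_0)}{\log\lambda_0}.
\end{equation}

\section{Initializations}

We consider the two kinds of random start offered by the LDA-c implementation.

In \emph{random initialization} with amplitude $\sigma\in(0,1]$, one sets $\beta^0_{k,j}\propto1+\sigma\xi_{j,k}$. The $\xi_{j,k}$ are independent of each other and of the corpus. They have a common atomless law on $[-1,1]$ with mean zero. LDA-c uses the uniform law with $\sigma\approx1$. We write $k(j)=\arg\max_k\xi_{j,k}$.

In \emph{seeded initialization}, one draws $D_0$ documents from the corpus at random for each topic $k$. One then sets $\beta^0_{k,j}$ proportional to one plus the number of times $j$ occurs in them. Unlike the seeds of \citet{ar}, these are not selected for purity and are not matched to the true topics.

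\section{Case study 1: Arbitrary corpora, random initialization}\label{s:one}

Here we assume no generative model. We need one condition on the parameters and two quantities attached to the corpus.
\begin{itemize}
\item \emph{Admissible parameters}: $\alpha\ge1$, and either $n\le c_0K\alpha$ or $\alpha\ge K^{C_0}$. The constants $c_0,C_0>0$ are absolute.
\item \emph{Diffuse neighborhoods}: let
\[
\omega=\max_j\Big\{\Big(\sum_{j'}P_{j,j'}^2\Big)^{1/2}+\Pr[\text{the document repeats a word}\mid w_1=j]\Big\}.
\]
\item \emph{Strength of co-occurrence}: let $C_1,\rho>0$ be constants such that every row of $P^t-\Pi$ has $\ell_1$ norm at most $C_1\rho^t$, for all $t\ge0$. One can always take $C_1=2$ and $\rho=1$.
\end{itemize}

\begin{thm}\label{t:freeze}
Let $(K,n,\alpha)$ be admissible. Use random initialization, and suppose that $\sigma^{-\zeta}\omega\sqrt{\log N}\to0$. For every $\epsilon>0$, the following hold with probability $1-o(1)$.
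\begin{enumerate}
\item[(a)] There is a set $G$ of words with $\sum_{j\notin G}m_j\le\epsilon$ such that, for every $j\in G$, the largest coordinate of $q^t_j$ is $k(j)$ at every round $t\ge0$, and $q^t_j\to e_{k(j)}$ as $t\to\infty$.
\item[(b)] If $\mu$ is a distribution over words chosen independently of $\xi$, with $\sum_j\mu_j^2\to0$, then $|\sum_j\mu_jq^t_{j,k}-1/K|\le\epsilon$ for all $k$ and all $t\ge0$.
\end{enumerate}
\end{thm}

Thus the $k$-th fitted topic is, up to a small error, the word distribution of the corpus restricted to the random set $\{j:k(j)=k\}$. Two unrelated corpora run with the same random numbers produce essentially the same partition. For constant $\sigma$, the only requirement is $\omega=o(1/\sqrt{\log N})$. Roughly, each word should have many more than $\log N$ neighbors.

\medskip\noindent\textbf{Outline of the proof.} We compare the algorithm with a process in which the neighbors of each word are replaced by independent words, as in propagation of chaos arguments \citep{sznitman}.
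\begin{itemize}
\item \emph{Phase I: Growth of the noise.} The noise grows at rate $\lambda_0$. The effect of the corpus grows at rate at most $\lambda_1$ but starts much smaller, so the noise reaches constant size first.
\item \emph{Phase II: Sharpening.} In a bounded number of further rounds, most profiles move close to the vertex they already prefer.
\item \emph{Phase III: Absorption.} The iterates never leave this state.
\end{itemize}

The difficulty is in Phase II, which is far from the linear regime. Call a law $\nu$ on $\Delta$ \emph{symmetric} if it is invariant under permutations of the topics. Let $V^\nu(q)=\E\,v_1(q,q_2,\dots,q_n)$, where $q_2,\dots,q_n$ are independent with law $\nu$.

\begin{lem}[Sharpening]\label{l:sharp}
If $(K,n,\alpha)$ is admissible, there is $\kappa_0>0$ such that for every symmetric $\nu$ and every $q\in\Delta$,
\[
V^\nu_k(q)-V^\nu_{k'}(q)\ge\kappa_0(q_k-q_{k'})\qquad\text{whenever } q_k\ge q_{k'} .
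\]
\end{lem}

Two effects compete here. The reaction of a word to itself pushes it towards a vertex, and the fluctuations caused by the other words pull it back. In long documents the two cancel to leading order. We compare them through a leave-one-out inequality, and the prior supplies the margin.

\section{Case study 2: Generated corpora, small random initialization}\label{s:two}

We now let the corpus come from a topic model, with a fixed number of true topics and a fixed prior. The topics may overlap, and the prior may be sparse or correlated. Let $m^*,P^*,\Pi^*$ be the population versions of $m,P,\Pi$. We assume:
\begin{itemize}
\item \emph{Comparable frequencies}: $\beta^*_{i,j}\le C_2/N$ and $m^*_j\ge1/(C_2N)$ for a constant $C_2$.
\item \emph{Visible topics}: the largest eigenvalue $\rho_N$ of $P^*-\Pi^*$ tends to a limit $\rho>0$.
\item \emph{Enough documents}: $D\ge N^2\log^4N$.
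\end{itemize}
The share of true topic $i$ that is attributed to fitted topic $k$ is $\sum_j\beta^*_{i,j}q^t_{j,k}$. We define the overlap with the truth, and the critical exponent, by
\[
\mathrm{Ov}_t=\max_{i,k}\Big|\sum_j\beta^*_{i,j}q^t_{j,k}-\frac1K\Big|,\qquad
\ell_c=\frac1{2\zeta}=\frac{\log\lambda_0}{2\log(\lambda_1/\lambda_0)} .
\]
For large $\alpha$, the exponent $\ell_c$ is close to $1/(2(n-1)\rho)$.

\begin{thm}\label{t:threshold}
Use random initialization with $\sigma=N^{-\ell}$.
\begin{enumerate}
\item[(a)] If $0\le\ell<\ell_c$ and $(K,n,\alpha)$ is admissible, then $\sup_{t\ge0}\mathrm{Ov}_t\to0$ in probability.
\item[(b)] If $\ell>\ell_c$, then for every $\epsilon>0$ there is $c>0$ such that, for large $N$, with probability at least $1-\epsilon$ we have $\mathrm{Ov}_t\ge c$ at some round $t=O(\log N)$.
\end{enumerate}
\end{thm}

To go from correlation to recovery, we add two assumptions.
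\begin{itemize}
\item \emph{Exchangeable prior}: there are exactly $K$ true topics. The prior is invariant under permuting them and is not concentrated at $u$. Any symmetric Dirichlet prior qualifies, however sparse.
\item \emph{Nearly disjoint topics}: the anchor words of each topic carry mass at least $1-\delta$, where $\delta=o(1/\log N)$.
\end{itemize}
We say that the algorithm \emph{recovers the topics} if, after relabeling, $\max_i\|\beta^t_i-\beta^*_i\|_1=o(1)$ uniformly over all rounds $t\ge C\log N$, for some constant $C$.

\begin{thm}\label{t:recover}
Under all five assumptions, use random initialization with $\sigma=N^{-\ell}$ and $\ell>\ell_c$. If $K=2$, then for every $\alpha\ge1$ and $n\ge2$ the algorithm recovers the topics with probability $1-o(1)$. For any $K$, $n\ge2$ and $\epsilon>0$, there is $\alpha_1$, independent of $N$, such that for every fixed $\alpha\ge\alpha_1$ and large $N$ it recovers the topics with probability at least $1-\epsilon$.
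\end{thm}

The condition on $\alpha$ concerns the algorithm and not the data. We will see that $1/\alpha$ acts as a step size. For large $\alpha$, Theorems~\ref{t:threshold} and~\ref{t:recover} together say that the algorithm learns nothing for $\ell<\ell_c$ and everything for $\ell>\ell_c$. The proof has three phases.
\begin{itemize}
\item \emph{Phase I: Power iteration.} The leading eigenvectors of $P$ reach constant size while the noise is still negligible. The anchor words of each topic then share one profile. Small initializations play a similar role in matrix sensing \citep{stoger}.
\item \emph{Phase II: Matching topics.} What remains is an iteration on $K\times K$ matrices. For large $\alpha$, the M-step keeps them nearly doubly stochastic, and the limiting flow expands volume away from the permutation matrices. Hence almost every trajectory approaches a permutation. Volume expansion was used for multiplicative weights in games by \citet{cheung}.
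\item \emph{Phase III: Absorption.} The true partition is never left.
\end{itemize}

\section{On seeded initialization}\label{s:seed}

Seed documents perturb a bounded number of profiles by a constant and leave all others exactly at $u$. Almost no word has any noise to amplify, so this start behaves like one below the threshold.

\begin{thm}\label{t:seed}
Under the five assumptions of Section~\ref{s:two}, for every $\epsilon>0$ there are $D_1$ and $\alpha_1$, independent of $N$, with the following property. For all fixed $D_0\ge D_1$ and $\alpha\ge\alpha_1$, and large $N$, the algorithm with seeded initialization recovers the topics with probability at least $1-\epsilon$. If $K=2$ one can take $\alpha_1=1$.
\end{thm}

\section{Discussion and open problems}

The two standard starts can thus have opposite outcomes on the same corpus. Our limit, a large vocabulary with documents of fixed length, is the reverse of the long document limit. The self-reaction is not visible in the simplified updates of that limit as a separate term, and here it decides the outcome. The vocabulary size at which Theorem~\ref{t:freeze} takes effect grows with $n$, so the theorem is most relevant to short texts.

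Several questions remain. We do not treat $\alpha<1$ or re-estimation of $\alpha$. We do not know whether Lemma~\ref{l:sharp} holds for all $K$ and $n$ once $\alpha$ exceeds an absolute constant. For $K\ge3$, our $\alpha_1$ comes from a compactness argument and depends on the failure probability. Recovery with unequal topic weights is open, since the matching argument uses balance.

\newpage
\appendix
\begin{center}{\bf\huge Supplementary material}\end{center}

\section{Notation throughout supplementary material}

Arrays such as $q$ and $\xi$ have one row per word and one column per topic. For arrays and vectors, $\|\cdot\|$ is the largest absolute entry. For matrices acting on the word index, it is the induced norm. We write $|\cdot|$ for the Euclidean or spectral norm. Let $J$ be the $K\times K$ all-ones matrix, and put
\[
H=I-J/K,\qquad a=\alpha-\tfrac12,\qquad \tilde\omega=\omega\sqrt{\log N},\qquad \sigma_t=\sigma\lambda_0^t,\qquad x^t=q^t-u .
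\]
Unless stated otherwise, constants may depend on $K,n,\alpha$, the law of $\xi$ and the constants in the assumptions, but not on $N,\sigma,t$ or the corpus. ``With high probability'' means with probability $1-o(1)$.

We use the classical bounds $y-\frac12<e^{\psi(y)}<y$ and $y-\frac12<1/\psi'(y)<y$ for $y>0$. The scalar concentration inequalities we use are in \citet{blm}. We also use the discrete Gronwall inequality in the following form. If $\|L^t\|\le C\lambda^t$ and $d^{t+1}=Ld^t+g^t+f^t$ with $\|g^t\|\le\epsilon_t\|d^t\|$, then
\begin{equation}\label{e:gronwall}
\|d^t\|\le C'\lambda^t\Big(\|d^0\|+\sum_{t'<t}\lambda^{-t'}\|f^{t'}\|\Big)\exp\Big(C'\sum_{t'<t}\epsilon_{t'}\Big).
\end{equation}

\section{Properties of the updates}

This section uses only $\alpha\ge1$. It applies to any exchangeable law of $(w_1,\dots,w_n)$.

\begin{lem}\label{l:estep}
The E-step converges to a unique fixed point. The vector $\theta$ is a smooth function of $(q_1,\dots,q_n)\in\Delta^n$, satisfies $a<\theta_k<\alpha+n$, and is characterized by
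\begin{equation}\label{e:stat}
\sum_s\frac{q_{s,k}}{q_s\cdot\theta}=R'(\theta_k).
\end{equation}
Here $R''(y)=A(y)/y^2$ with $a<A(y)<\alpha$, and $|yA'(y)|$ is bounded by an absolute constant for $y\ge e^{\psi(1)}$. If $q_s$ moves with velocity $e$, then $\log\theta$ moves with velocity $\chi\big(\diag(v_s)e-(v_s\cdot e)\phi_s\big)$, where
\begin{equation}\label{e:chi}
\chi^{-1}=\diag(A(\theta_k))+\sum_s\phi_s\phi_s^\top,\qquad aI\preceq\chi^{-1}\preceq\diag(\gamma_k).
\end{equation}
\end{lem}
\begin{proof}
For $y=e^{\psi(\gamma)}$ define $R'(y)=(\gamma-\alpha)/y$. Then \eqref{e:stat} is the fixed point equation. Differentiating gives $A(y)=1/\psi'(\gamma)-\gamma+\alpha\in(a,\alpha)$ and $yA'(y)=(-\psi''/\psi'^2-1)/\psi'$. The latter is bounded for $\gamma\ge1$, because $\psi'=\gamma^{-1}+O(\gamma^{-2})$ and $\psi''=-\gamma^{-2}+O(\gamma^{-3})$.

Equation \eqref{e:stat} says that $\theta$ is a critical point of $\Phi(\theta)=\sum_s\log(q_s\cdot\theta)-\sum_kR(\theta_k)$. This function has a negative definite Hessian, and tends to $-\infty$ at infinity and at the boundary of the positive orthant. So it has exactly one critical point, which is smooth in the profiles. By Jensen's inequality, a pass of the E-step maximizes a lower bound on $\Phi$ that is tight at the current point. It therefore increases $\Phi$ strictly except at the fixed point. The passes stay in a compact set, so they converge. The formula for the velocity follows by differentiating \eqref{e:stat}. The upper bound in \eqref{e:chi} uses $\phi_s\phi_s^\top\preceq\diag(\phi_s)$.
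\end{proof}

\begin{lem}\label{l:expand}
For profiles $q_s=u+x_s$,
\begin{equation}\label{e:phi}
\phi_1=u+\lambda_0x_1+b\sum_{s\ge2}x_s+Q(x_1,\dots,x_n),
\end{equation}
where $Q$ is smooth and vanishes at $0$ together with its derivative. For arrays $x,x'$ of norm at most a small constant,
\begin{equation}\label{e:T}
T(u+x)=u+Lx+\mathcal E(x),\qquad \mathcal E(0)=0,\qquad\|\mathcal E(x)-\mathcal E(x')\|\le C(\|x\|+\|x'\|)\|x-x'\|.
\end{equation}
Moreover, $T$ is Lipschitz near any $q$ at which $\min_k\pi_k$ is bounded below, and
\begin{equation}\label{e:lip}
\|V_j(q)-V_j(q')\|\le C\Big(\|q_j-q'_j\|+\sum_{j'}P_{j,j'}\|q_{j'}-q'_{j'}\|\Big).
\end{equation}
\end{lem}
\begin{proof}
At uniform profiles, $v_{s,k}=1$ and $\gamma_k=\alpha+n/K$. So $\chi$ acts on vectors with zero sum as multiplication by $1/A=Kb$. To first order, $\log\theta$ changes by $Kb\sum_sx_s$ and $\phi_1$ changes by $x_1+b\sum_sx_s$. This is \eqref{e:phi}. Next,
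\begin{equation}\label{e:norm}
T(q)_j=r_j-(\pi-u)+O\big(\|r_j-u\|\,\|\pi-u\|+\|\pi-u\|^2\big)
\end{equation}
when $\pi$ is close to $u$, which gives \eqref{e:L}. The remaining claims hold because $V_j$, $r_j$ and $\pi$ are averages of fixed smooth functions of $n$ profiles, and $T(q)_j$ is a fixed smooth function of $(r_j,\pi)$.
\end{proof}

The next lemma will give Phase III of both case studies.

\begin{lem}[Absorption]\label{l:absorb}
For every $\kappa>0$ there is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let $q^\sharp$ assign to each word $j$ a vertex $e_{k_j}$, and let $G$ be a set of words. Suppose that
\[
\|\pi(q^\sharp)-u\|\le\epsilon,\qquad \max_j\sum_{j'\notin G}P_{j,j'}\le\epsilon,\qquad V_{j,k}(q^\sharp)\le1-2\kappa\quad(j\in G,\ k\ne k_j).
\]
If at some round $q_{j,k_j}\ge1-\epsilon$ for all $j\in G$, then every later round multiplies each ratio $q_{j,k}/q_{j,k_j}$, for $j\in G$ and $k\ne k_j$, by at most $1-\kappa$.
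\end{lem}
\begin{proof}
Since $mP=m$, the words outside $G$ have total frequency at most $\epsilon$. By \eqref{e:lip}, $V_j(q)=V_j(q^\sharp)+O(\epsilon)$ for $j\in G$. Hence $\pi(q)=u+O(\epsilon)$. Also $V_{j,k_j}(q^\sharp)=1$. The ratio is multiplied by $V_{j,k}\pi_{k_j}/(V_{j,k_j}\pi_k)\le1-2\kappa+O(\epsilon)\le1-\kappa$. So $q_{j,k_j}$ does not decrease, and the argument repeats.
\end{proof}

\section{Case study 1: Arbitrary corpora, random initialization}

We first prove Lemma~\ref{l:sharp}, and then go through the three phases of Theorem~\ref{t:freeze}.

\subsection{The sharpening inequality}

In this subsection $C$ and $c$ denote absolute constants. By symmetry we may take $(k,k')=(1,2)$. Give the first word of the document the profile $q_1=q^\circ+x(e_1-e_2)$, where the first two coordinates of $q^\circ$ are equal and $0\le x\le q^\circ_1\le\frac12$. Let
\[
F=v_{1,1}-v_{1,2},\qquad z_s=v_{s,1}e_1-v_{s,2}e_2-(v_{s,1}-v_{s,2})\phi_s,\qquad z=z_1 .
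\]
We must show that $\E F\ge2\kappa_0x$. The gradient of $F$ with respect to $\log\theta$ is $z$. At fixed $\theta$, the derivative of $F$ in $x$ is $-F^2$. By Lemma~\ref{l:estep},
\begin{equation}\label{e:riccati}
\frac{dF}{dx}=z^\top\chi z-F^2,
\end{equation}
and moving $q_s$ in direction $e_1-e_2$, for $s\ge2$, changes $F$ at rate $z^\top\chi z_s$. The mean $f(x)$ of $F$ thus satisfies $f'=\E z^\top\chi z-\Var F-f^2$. Our task is to show that the first term exceeds the second.

\subsubsection{Short documents: $n\le c_0K\alpha$}

Let $\mu_s=q_{s,1}+q_{s,2}$. Condition on everything except the signs of $q_{s,1}-q_{s,2}$ for $s\ge2$. These signs are independent and uniform. Let $f(x)$ be the conditional mean of $F$. At $x=0$, flipping all the signs negates $F$, so $f(0)=0$.

\emph{A bound on $\theta$.} Let $Y$ be the unique positive solution of
\[
Y=4+\frac1a\sum_{s\ge2}\min(1,\mu_sY).
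\]
It is unique because the right side divided by $Y$ is strictly decreasing. Put $Y_1=Y_2=Y$, and define $Y_k$ for $k\ge3$ in the same way with $q_{s,k}$ in place of $\mu_s$. These numbers depend neither on $x$ nor on the signs. We have $\phi_{s,k}\le\min(1,q_{s,k}\theta_k/a)$ and $\theta_k<\gamma_k\le4a+\sum_{s\ge2}\phi_{s,k}$. Hence $\theta_k\le aY_k$.

Let $Y^{(s)}$ solve the equation for $Y$ with the $s$-th summand omitted and $4$ replaced by $6$. Then $Y\le Y^{(s)}$, and $Y^{(s)}$ is independent of $\mu_s$. Suppose one of the variables $Y_k$ or $Y^{(s)}$ exceeds some $y\ge12$. Then a sum of independent $[0,1]$ variables, with mean at most $2ny/K\le4c_0ay$, exceeds $ay/2$. For $c_0\le1/28$, the Chernoff bound makes the probability of this at most $e^{-ay/4}\le e^{-y/8}$. So these variables have bounded moments of every order, and
\begin{equation}\label{e:Ymom}
\E\Big[Y^6\sum_{s\ge2}\mu_s^2\Big]\le\sum_{s\ge2}\E(Y^{(s)})^6\,\E\mu_s\le Cn/K .
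\end{equation}

\emph{The two terms.} Let $\bar Y=\sum_kq^\circ_kY_k$, so that $q_1\cdot\theta\le a\bar Y$. The first coordinate of $z$ is a convex combination of $v_{1,1}$ and $v_{1,2}$, and is therefore at least $1/\bar Y$. Also $\gamma_1<\theta_1+\frac12\le2aY$. By \eqref{e:chi},
\[
z^\top\chi z\ge c_-:=\frac1{2aY\bar Y^2},\qquad\text{and } c_-\le1 .
\]
Next, $v_{s,1},v_{s,2}\le Y$. So $|z_s|\le2Y$ and $|F|\le Y$, and these bounds persist along the segment that flips a sign. Flipping the $s$-th sign thus changes $F$ by at most $4Y^2\mu_s/a$. By the Efron--Stein inequality, the conditional variance of $F$ is at most
\[
c_+:=\frac{4Y^4}{a^2}\sum_{s\ge2}\mu_s^2 .
\]

\emph{Comparison.} We now have $f'\ge c_--c_+-f^2$. If $c_+\le c_-/2$, then
\[
f(x)\ge\sqrt{c_-/2}\,\tanh\big(x\sqrt{c_-/2}\big)\ge c_-x/4 .
\]
In all cases $f(x)\ge-2Y^2c_+x$. Indeed, if $c_+\le1$ then $f(x)\ge-\sqrt{c_+}\tan(x\sqrt{c_+})\ge-2c_+x$. If $c_+>1$, then \eqref{e:riccati} gives $f'\ge-Y^2\ge-Y^2c_+$.

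By \eqref{e:Ymom}, $\E[Y^2c_+]\le Cc_0/a$. By the moment bounds, $c_-\ge c/a$ with probability at least $3/4$. For small $c_0$, Markov's inequality gives $c_+\le c/(2a)$ with probability at least $3/4$. Removing the conditioning, $\E F\ge(c/8-2Cc_0)x/a$. This proves the claim when $c_0$ is small enough.

\subsubsection{All document lengths: $\alpha\ge K^{C_0}$}

We may assume $a\ge3$. Put $w=\chi z$ and $M=|\chi||z|$. For $s\ge2$, let $F^{(s)}$ be the value of $F$ when word $s$ is deleted from the document.

\begin{lem}\label{l:loo}
For every document, $\sum_{s\ge2}(F-F^{(s)})^2\le z^\top\chi z-a|w|^2+CKM^2$.
\end{lem}
\begin{proof}
Let $h_s=\phi_s^\top\chi\phi_s$. By \eqref{e:chi}, $h_s\le|\chi|\le1$ and $\sum_sh_s\le K$. Fix $s\ge2$. Write the solution without word $s$ as $\theta_k(1+d_k)$, and let $p_{s'}=\phi_{s'}\cdot d$. Subtract the two versions of \eqref{e:stat} and multiply by $\theta_k$. This gives
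\begin{equation}\label{e:secant}
\sum_{s'\ne s}\frac{p_{s'}}{1+p_{s'}}\phi_{s'}+g=-\phi_s,\qquad g_k=\int_0^{d_k}\frac{A(\theta_k(1+y))}{(1+y)^2}\,dy .
\end{equation}
Taking the inner product with $d$,
\[
\sum_{s'\ne s}\frac{p_{s'}^2}{1+p_{s'}}+a\sum_k\frac{d_k^2}{1+d_k}\le|p_s|\le\|d\| .
\]
Hence $\|d\|\le1/(a-1)\le\frac12$. Since $A\le2a$, the same inequality now gives $d^\top\chi^{-1}d\le4|p_s|$. Cauchy--Schwarz gives $p_s^2\le h_s\,d^\top\chi^{-1}d$. Therefore $|p_s|\le4h_s$ and $d^\top\chi^{-1}d\le16h_s$.

By Lemma~\ref{l:estep}, $|g_k-A(\theta_k)d_k|\le Cad_k^2$. So by \eqref{e:secant} the vector
\[
\chi^{-1}d+\phi_s=p_s\phi_s+\sum_{s'\ne s}\frac{p_{s'}^2}{1+p_{s'}}\phi_{s'}+\big(A(\theta_k)d_k-g_k\big)_k
\]
has $\ell_1$ norm at most $Ch_s$. Its inner product with $w$ shows that $|z\cdot d+w\cdot\phi_s|\le CMh_s$.

From the definition of $F$, we have exactly $F^{(s)}-F=z\cdot d/(1+p_1)$. Moreover $|z\cdot d|\,|p_1|\le\sqrt{h_1z^\top\chi z}\;d^\top\chi^{-1}d\le16Mh_s$. So $|F^{(s)}-F+w\cdot\phi_s|\le CMh_s$. Square and sum over $s$, using $|w\cdot\phi_s|\le M$:
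\[
\sum_{s\ge2}(F-F^{(s)})^2\le\sum_s(w\cdot\phi_s)^2+CKM^2 .
\]
Finally, $\sum_s(w\cdot\phi_s)^2+a|w|^2\le w^\top\chi^{-1}w=z^\top\chi z$.
\end{proof}

\begin{lem}\label{l:mom}
Let $\mathcal I=a+(n-1)\E|q_2-u|^2$. Then $\E M^2\le K^C/\mathcal I^2$ and $\E|w|^2\ge K^{-C}/\mathcal I^2$.
\end{lem}
\begin{proof}
Call a nonnegative variable \emph{moderate} if each of its moments is at most a power of $K$, uniformly in $n,a,\nu$ and $q_1$. Let $\Sigma=aI+\sum_sq_sq_s^\top$, with least eigenvalue $\lambda$. Let $X=\sum_s(q_s-u)$ and $\Gamma=\max_k\theta_k/\min_k\theta_k$.

By the symmetry of $\nu$, we have $\E q_2q_2^\top\succeq K^{-1}\E|q_2-u|^2\,I$. The matrix Chernoff bound \citep{tropp} then gives $\lambda\ge\mathcal I/(2K)$, except with probability $Ke^{-(\mathcal I-a)/(8K)}$. Always $\mathcal I/\lambda\le1+(\mathcal I-a)$. So $\mathcal I/\lambda$ is moderate. Apart from its first term, $X$ is a sum of independent centered vectors of norm at most $1$ and total variance at most $\mathcal I$. By Bernstein's inequality, $|X|^2/\mathcal I$ is moderate.

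To bound $\Gamma$, let $\bar\theta$ be the mean of the $\theta_k$, and put $p_k=\theta_k/\bar\theta-1$. Then $\sum_kp_k=0$ and $0<1+p_k\le K$. Multiply \eqref{e:stat} by $\bar\theta p_k$ and sum over $k$. Since $\bar\theta p_k(R'(\theta_k)-R'(\bar\theta))\ge ap_k^2/(1+p_k)$, we obtain
\[
\sum_s\frac{(q_s\cdot p)^2}{1+q_s\cdot p}+a\sum_k\frac{p_k^2}{1+p_k}\le X\cdot p .
\]
The left side is at least $\lambda|p|^2/K$. So the right side is at most $K|X|^2/\lambda$. If $p_k<-\frac12$, it follows that $1/(1+p_k)\le4K|X|^2/\lambda$. Hence $\Gamma\le K(2+4K|X|^2/\lambda)$, which is moderate.

With $\Theta=\diag(\theta)$, we have $\chi^{-1}\succeq\Theta\Sigma\Theta/\max_k\theta_k^2\succeq\lambda\Gamma^{-2}I$. Also $|z|\le2\Gamma$. So $M\le2\Gamma^3/\lambda$, and the first claim follows.

For the second claim, take $y=\bar\theta(e_1/\theta_1-e_2/\theta_2)$. Since $F(q_{1,1}-q_{1,2})\le\phi_{1,1}+\phi_{1,2}\le1$,
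\[
z\cdot y=\frac{\bar\theta}{q_1\cdot\theta}\big(2-F(q_{1,1}-q_{1,2})\big)\ge\frac1\Gamma,\qquad
y^\top\chi^{-1}y\le2\Gamma^2\Big(\alpha+\sum_s|q_s-u|^2\Big).
\]
Therefore
\[
|w|\ge\frac{z^\top\chi z}{|z|}\ge\frac{(z\cdot y)^2}{|z|\,y^\top\chi^{-1}y}\ge\frac1{4\Gamma^5(\alpha+\sum_s|q_s-u|^2)} .
\]
The expression in parentheses has mean at most $2\mathcal I$. By Markov's inequality, $|w|\ge K^{-C}/\mathcal I$ with probability at least $\frac12$.
\end{proof}

Now let $f(x)=\E F$, so that $f(0)=0$ by symmetry. Since $F^{(s)}$ does not depend on $q_s$, the Efron--Stein inequality gives $\Var F\le\sum_{s\ge2}\E(F-F^{(s)})^2$. By the last two lemmas, if $C_0$ is large enough,
\[
\E z^\top\chi z-\Var F\ge\frac{aK^{-C}-CK^{C+1}}{\mathcal I^2}\ge\frac1{(a+n)^2}.
\]
So $f'\ge(a+n)^{-2}-f^2$, and comparison with the hyperbolic tangent gives $f(x)\ge x/(2(a+n)^2)$. This completes the proof of Lemma~\ref{l:sharp}.

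\subsection{The process with independent neighbors}

This subsection does not use admissibility. Let $\bar q^0_j\propto1+\sigma\xi_j$. Given that $\bar q^t_j$ has law $\nu_t$, let
\[
\bar q^{t+1}_{j,k}=\bar q^t_{j,k}V^{\nu_t}_k(\bar q^t_j),\qquad \bar x^t=\bar q^t-u .
\]
Then $\bar q^t_j$ is a function of $\xi_j$ alone. Each $\nu_t$ is symmetric, so $\E\bar x^t_j=0$.

Let $y_t$ be the essential supremum of $\|\bar x^t_j\|$. By \eqref{e:phi}, $\bar x^{t+1}_j=\lambda_0\bar x^t_j+O(y_t^2)$. Also $\bar x^0_j=\sigma\xi_jH/K+O(\sigma^2)$. Induction with \eqref{e:gronwall} gives $y_t=O(\sigma_t)$ while $\sigma_t$ is below a small constant. Summing the errors,
\begin{equation}\label{e:bar}
y_t=O(\sigma_t),\qquad \bar x^t_j=\sigma_t\,\xi_jH/K+O(\sigma_t^2).
\end{equation}
For larger $\sigma_t$ both bounds are trivial.

\begin{lem}\label{l:conc}
Let $g$ be a function of $n$ rows of $\xi$, with $|g|\le1$. Let $\bar g$ be its average over independent copies of the last $n-1$ rows. With probability $1-O(N^{-2})$, for all $j$,
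\[
\E[g(\xi_{w_1},\dots,\xi_{w_n})\mid w_1=j]=\bar g(\xi_j)+O(\tilde\omega),\qquad \sum_{j'}m_{j'}\bar g(\xi_{j'})=\E\bar g+O(\tilde\omega).
\]
In the first formula the expectation is over the document only.
\end{lem}
\begin{proof}
Condition on $\xi_j$. Changing $\xi_{j'}$ changes the left side of the first formula by at most $2(n-1)P_{j,j'}$. Its mean over $\xi$ differs from $\bar g(\xi_j)$ only through documents that repeat a word, so by at most $2\omega$. Apply McDiarmid's inequality and a union bound over $j$. The second formula is Hoeffding's inequality, since $m=mP$ implies $|m|\le\omega$.
\end{proof}

\begin{lem}\label{l:force}
Suppose that $\tilde\omega\to0$ and $\sigma\ge N^{-O(1)}$. Let $f^t=T(\bar q^t)-\bar q^{t+1}$. With high probability, for all $t$ with $\sigma_t$ below any fixed constant,
\[
f^t=\sigma_t(L-\lambda_0I)\xi H/K+O(\sigma_t^2\tilde\omega),\qquad \|f^t\|=O(\sigma_t\tilde\omega).
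\]
\end{lem}
\begin{proof}
There are $O(\log N)$ such rounds, so we may apply Lemma~\ref{l:conc} at each. The remainder $Q$ in \eqref{e:phi} has size $O(\sigma_t^2)$. For independent arguments its mean is zero by symmetry. Hence, at $\bar q^t$,
\[
r_j=\bar q^{t+1}_j+b(n-1)(P\bar x^t)_j+O(\sigma_t^2\tilde\omega),\qquad
\pi=u+(\lambda_0+b(n-1))\,m\bar x^t+O(\sigma_t^2\tilde\omega).
\]
Both $P\bar x^t$ and $m\bar x^t$ are $O(\sigma_t\tilde\omega)$. Since $L-\lambda_0I=b(n-1)P-(\lambda_0+b(n-1))\Pi$, formula \eqref{e:norm} gives $f^t=(L-\lambda_0I)\bar x^t+O(\sigma_t^2\tilde\omega)$, which is $O(\sigma_t\tilde\omega)$. The error term in \eqref{e:bar} has independent rows with mean zero. So $L-\lambda_0I$ maps it to an array of size $O(\sigma_t^2\tilde\omega)$.
\end{proof}

Let $d^t=q^t-\bar q^t$. While $x^t$ and $\bar x^t$ are small, \eqref{e:T} gives
\begin{equation}\label{e:dev}
d^{t+1}=Ld^t+g^t+f^t,\qquad \|g^t\|\le C(\sigma_t+\|d^t\|)\|d^t\| .
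\end{equation}
The initial difference comes from normalizing each topic. Precisely, $q^0_{j,k}\propto(1+\sigma\xi_{j,k})/(1+\sigma\bar\xi_k)$, where $\bar\xi_k=N^{-1}\sum_j\xi_{j,k}$. Since $\omega\ge N^{-1/2}$, with high probability $\|d^0\|=O(\sigma\tilde\omega)$.

\subsection{Proof of Theorem~\ref{t:freeze}}

The hypothesis implies $\tilde\omega\to0$ and $\sigma\ge N^{-1/(2\zeta)}$ for large $N$. We may assume $\epsilon\le\epsilon_0$, where $\epsilon_0$ is given by Lemma~\ref{l:absorb} for $\kappa=\kappa_0/4$.

Let $G$ be the set of words for which $\xi_{j,k(j)}$ exceeds every other $\xi_{j,k}$ by at least $g_0$. The law of $\xi$ has no atoms, so we can choose $g_0>0$ with $\Pr[j\notin G]\le\epsilon/2$. With high probability, the complement of $G$ has mass at most $\epsilon$ under $m$, under every row of $P$, and under $\mu$. Choose a constant $\eta>0$ that is small compared with $g_0$ and $\epsilon$. Let $t_1$ be the last round with $\sigma_t\le\eta$, or $t_1=0$ if $\sigma>\eta$.

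\paragraph{Phase I: Growth of the noise.}
We have $\Pi P=P\Pi=\Pi$. Expanding \eqref{e:L} by the binomial theorem therefore gives $\|L^t\|\le C_1\lambda_1^t$ for $t\ge1$. Let $t\le t_1$, and suppose that $\|d^{t'}\|\le\sigma_{t'}$ for all $t'<t$. By \eqref{e:gronwall}, \eqref{e:dev} and Lemma~\ref{l:force},
\[
\|d^t\|\le C\tilde\omega\sigma\lambda_1^t=C\tilde\omega\lambda_0^{\zeta t}\sigma_t\le C\tilde\omega\sigma^{-\zeta}\sigma_t=o(\sigma_t).
\]
By induction this holds for all $t\le t_1$. By \eqref{e:bar}, or directly if $\sigma>\eta$, coordinate $k(j)$ of $\bar q^t_j$ leads all others by at least $g_0\sigma_t/(2K)$ for $j\in G$ and $t\le t_1$. So it is also the largest coordinate of $q^t_j$. At round $t_1$ the lead is at least a positive constant, because $\sigma_{t_1}\ge\eta/\lambda_0$.

\paragraph{Phase II: Sharpening.}
Let $j\in G$ and $k=k(j)$. Every $V^\nu_k$ is at most $(\alpha+n)/a$. By Lemma~\ref{l:sharp}, a round multiplies each ratio $\bar q_{j,k'}/\bar q_{j,k}$ by at most $1-c(\bar q_{j,k}-\bar q_{j,k'})$. These ratios start bounded away from $1$, and $\bar q_{j,k}\ge1/K$. So they decay geometrically. There is thus a round $t_2=t_1+O(1)$ at which $\bar q_{j,k(j)}\ge1-\epsilon/2$ for all $j\in G$.

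Between $t_1$ and $t_2$, we have $\|f^t\|=o(1)$ and $\pi(\bar q^t)=u+o(1)$. The Lipschitz property of $T$ gives $\|d^t\|=o(1)$ at each of these boundedly many rounds. Hence $k(j)$ remains the largest coordinate of $q^t_j$, and $q^{t_2}_{j,k(j)}\ge1-\epsilon$ for $j\in G$.

\paragraph{Phase III: Absorption.}
Let $q^\sharp_j=e_{k(j)}$, and let $\nu$ be uniform on the vertices. By Lemma~\ref{l:conc}, $\pi(q^\sharp)=u+o(1)$ and $V_j(q^\sharp)=V^\nu(e_{k(j)})+o(1)$ for all $j$. By Lemma~\ref{l:sharp}, $V^\nu_{k'}(e_k)\le1-\kappa_0$ for $k'\ne k$. So Lemma~\ref{l:absorb} applies from round $t_2$ on, which proves (a).

For (b), consider three ranges of $t$. For $t<t_1$, all profiles are within $O(\eta)$ of $u$. For $t_1\le t\le t_2$, Chebyshev's inequality gives $\sum_j\mu_j\bar q^t_j\to u$ in probability, and $\|d^t\|=o(1)$. For $t>t_2$, the sum $\sum_j\mu_jq^t_j$ is within $2\epsilon$ of $\sum_j\mu_je_{k(j)}$, which also tends to $u$. Since $\epsilon$ was arbitrary, (b) follows. \qed

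\section{Case study 2: Generated corpora, small random initialization}

We work on the event of Lemma~\ref{l:docs} below. In particular $\omega=O(N^{-1/2})$. Let $L^*$ be the population version of $L$. The entries of $L-L^*$ are $O(\epsilon_N/N)$, where $\epsilon_N=\log^{-3/2}N$. Put $\Lambda=\lambda_0+b(n-1)\rho_N$, which tends to $\lambda_1$.

The matrix $P^*$ is self-adjoint and positive semidefinite on $L^2(m^*)$, and $P^*_{j,j'}\le C_2^2m^*_{j'}$. So it maps $L^2(m^*)$ boundedly into the sup norm. It follows that $\|P^{*t}-\Pi^*\|\le C\rho_N^t$ and $\|L^{*t}\|\le C\Lambda^t$. By \eqref{e:gronwall}, $\|P^t-\Pi\|\le C\rho_N^te^{Ct\epsilon_N}$ for all $t$, and
\begin{equation}\label{e:Lt}
\|L^t-L^{*t}\|=o(\Lambda^t)\qquad\text{for }t=O(\log N).
\end{equation}

Theorem~\ref{t:threshold}(a) follows at once. Theorem~\ref{t:freeze} applies with any constant $\rho'>\rho$ in place of $\rho$. If $\ell<\ell_c$ and $\rho'$ is close enough to $\rho$, the corresponding exponent satisfies $\ell\zeta'<\frac12$. Take $\mu=\beta^*_i$ in part (b) of that theorem.

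\subsection{Phase I: Power iteration}

From now on $\ell>\ell_c$. Let $\tau_t=\sigma\Lambda^tN^{-1/2}$. For a small constant $\eta$, let $t_*$ be the last round with $\tau_t\le\eta$. Write $\tau=\tau_{t_*}\in(\eta/\Lambda,\eta]$. Then $t_*=O(\log N)$ and
\[
\sigma_{t_*}=N^{-\ell+(\ell+1/2)/(1+\zeta)+o(1)} .
\]
The exponent is negative precisely because $\ell>\ell_c$.

\begin{lem}\label{l:power}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for all small enough $\eta$, with probability at least $1-\epsilon-o(1)$,
\[
\|x^t\|\le C_\epsilon(\sigma_t+\tau_t)\quad(t\le t_*),\qquad \|x^{t_*}-\sigma L^{*t_*}\xi H/K\|\le C_\epsilon\eta^2+o(1).
\]
\end{lem}
\begin{proof}
Constants in this proof may depend on $\epsilon$. By Chebyshev's inequality, with probability at least $1-\epsilon$ all entries of $\beta^*\xi$ and all $\bar\xi_k$ are $O(N^{-1/2})$. The rows of $P^*$ and $\Pi^*$ are convex combinations of true topics, so $\|(L^*-\lambda_0I)\xi\|=O(N^{-1/2})$. By Hoeffding's inequality, $\|(L-L^*)\xi\|=O(\epsilon_N\sqrt{\log N/N})=o(N^{-1/2})$ with high probability. Since $\sigma_{t_*}\sqrt{\log N}\to0$, Lemma~\ref{l:force} gives
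\[
f^t=\sigma_t(L^*-\lambda_0I)\xi H/K+o(\sigma_tN^{-1/2})=O(\sigma_tN^{-1/2})\qquad(t\le t_*).
\]
Also $\|d^0\|=O(\tau_0)$. Up to an error $O(\sigma\tau_0)$ the rows of $d^0$ are equal, so $\|Ld^0\|=o(\tau_0)$.

For small $\eta$, induction with \eqref{e:gronwall} and \eqref{e:dev} gives $\|d^t\|=O(\tau_t)$ for $t\le t_*$. This proves the first claim. Now solve \eqref{e:dev}, and use \eqref{e:Lt}:
\[
d^{t_*}=\sum_{t<t_*}\sigma\lambda_0^t\,L^{*(t_*-1-t)}(L^*-\lambda_0I)\xi H/K+O\big(\tau(\sigma_{t_*}+\tau)\big)+o(1).
\]
The sum telescopes to $\sigma(L^{*t_*}-\lambda_0^{t_*}I)\xi H/K$. Both $\sigma\lambda_0^{t_*}\xi$ and $\bar x^{t_*}$ are $o(1)$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:threshold}(b)]
Take $g$ with $P^*g=\rho_Ng$, $\sum_jm^*_jg_j=0$ and $\sum_jm^*_jg_j^2=1$. The eigenvalue equation gives
\[
m^*_jg_j=\sum_ia_i\beta^*_{i,j},\qquad a_i=\rho_N^{-1}\sum_{i'}\E[\gamma^*_i\gamma^*_{i'}]\,(\beta^*_{i'}\cdot g)=O(1).
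\]
The operator $L^*$ is self-adjoint on $L^2(m^*)$, and $L^*g=\Lambda g$. So Lemma~\ref{l:power} gives
\[
\sum_ia_i\sum_j\beta^*_{i,j}x^{t_*}_{j,1}=\frac\tau K\sum_j\sqrt N\,m^*_jg_j(\xi H)_{j,1}+O(\eta^2)+o(1).
\]
The coefficients $\sqrt N\,m^*_jg_j$ are $O(N^{-1/2})$, and their squares sum to at least $1/C_2$. By the central limit theorem, the sum on the right exceeds some $c_\epsilon>0$ in absolute value with probability at least $1-\epsilon$. The left side is $O(\mathrm{Ov}_{t_*})$. Take $\eta$ small compared with $c_\epsilon/C_\epsilon$, and then rescale $\epsilon$.
\end{proof}

For the rest of the paper we make all five assumptions. Let $W_i$ be the set of anchor words of topic $i$. Let $U_{j,i}=\beta^*_{i,j}/(Km^*_j)$, so that row $j$ of $U$ is $e_i$ when $j\in W_i$. Exchangeability gives $K\,\E\gamma^*\gamma^{*\top}=\rho H+J/K$ for some $\rho>0$. Then $P^*-\Pi^*=\rho UH\beta^*$ and $\beta^*U=I+O(\delta)$. Hence $\rho_N=\rho+O(\delta)$, so this $\rho$ is the earlier one. Since $\delta\log N\to0$, the binomial theorem gives, for $t=O(\log N)$,
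\begin{equation}\label{e:iso}
L^{*t}=\lambda_0^t(I-\Pi^*)+U\big[(\lambda_1^t-\lambda_0^t)H+o(\lambda_1^t)\big]\beta^*\quad(t\ge1),\qquad \Lambda^t=(1+o(1))\lambda_1^t .
\end{equation}
Let $\mathcal S$ be the space of $K\times K$ matrices with zero row and column sums.

\begin{lem}\label{l:block}
On the event of Lemma~\ref{l:power}, there is a row-stochastic $K\times K$ matrix $B$ such that
\begin{equation}\label{e:state}
\max_i\max_{j\in W_i}\|q^{t_*}_j-B_i\|=o(1),\qquad B=J/K+\tau Z+O(\eta^2)+o(1),
\end{equation}
where $Z=\sqrt N\,H\beta^*\xi H/K\in\mathcal S$.
\end{lem}
\begin{proof}
Let $y_t$ be the largest value of $\|q^t_j-q^t_{j'}\|$ over anchors $j,j'$ of the same topic. Rows $j$ and $j'$ of $P$ differ by $o(1)$ in $\ell_1$. By Lemma~\ref{l:docs}, the documents around $j$ and $j'$ can be coupled so that, with probability $1-o(1)$, corresponding words are anchors of the same topic.

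In \eqref{e:phi}, the remainder $Q$ is $O(\|x^t\|^2)$ and is $O(\|x^t\|)$-Lipschitz. The map from $r_j$ to $T(q)_j$ is $(1+O(\|x^t\|))$-Lipschitz. Therefore
\begin{equation}\label{e:spread}
y_{t+1}\le(\lambda_0+C\|x^t\|)\,y_t+o(1)\|x^t\| .
\end{equation}
Since $y_0=O(\sigma)$, inequality \eqref{e:gronwall} gives $y_{t_*}=O(\sigma_{t_*})+o(t_*\sigma_{t_*}+\eta)=o(1)$. Let $B_i$ be the profile at round $t_*$ of any word in $W_i$. The formula for $B$ follows from Lemma~\ref{l:power} and \eqref{e:iso}.
\end{proof}

\subsection{Phase II: Matching topics}

Consider the population corpus on the vocabulary $\{1,\dots,K\}$, obtained by replacing each word by the true topic that generated it. Let $T^\circ$ and $V^\circ$ be its update maps. They act on row-stochastic $K\times K$ matrices. By \eqref{e:T},
\begin{equation}\label{e:red}
T^\circ(J/K+x)=J/K+\lambda_1Hx+O(\|x\|^2).
\end{equation}
Call a compact set $\mathcal C\subset\mathcal S\setminus\{0\}$ \emph{good} if there is $\eta_1>0$ with the following property. The iterates of $T^\circ$ converge to a permutation matrix from every row-stochastic starting point
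\[
J/K+\tau Z+E,\qquad Z\in\mathcal C,\quad 0<\tau\le\eta_1,\quad \|E\|\le\eta_1\tau .
\]

\subsubsection{Two topics}

\begin{lem}\label{l:line}
For any $K$, let $B=J/K+pH$ with $0<p\le1$. Then $V^\circ_{k,k}(B)>V^\circ_{k,k'}(B)$ for $k'\ne k$. If $K=2$, every compact subset of $\mathcal S\setminus\{0\}$ is good.
\end{lem}
\begin{proof}
By \eqref{e:stat},
\[
(\theta_k-\theta_{k'})\big(R'(\theta_k)-R'(\theta_{k'})\big)=\sum_s(q_{s,k}-q_{s,k'})(v_{s,k}-v_{s,k'}).
\]
The left side is nonnegative, and it is positive when all the words come from topic $k$. By exchangeability, the mean of the right side is $(2np/K)(V^\circ_{k,k}-V^\circ_{k,k'})$. This proves the first claim.

The segment $\{J/K+pH\}$ is invariant by symmetry, and $\pi=u$ on it. So $p$ increases to $1$ under the iteration. By the case $p=1$ and Lemma~\ref{l:absorb}, the basin of $I$ is open.

If $K=2$, then after relabeling every nonzero $Z\in\mathcal S$ is a positive multiple of $H$. Fix a small $p_0>0$. Run the trajectories from $J/K+\tau Z$ and $J/K+\tau Z+E$ until the first has $p\ge p_0$. By \eqref{e:T} and \eqref{e:gronwall}, they are then $O(\eta_1)$ apart. A neighborhood of the compact segment $p_0\le p\le1$ lies in the basin of $I$, so a small $\eta_1$ suffices.
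\end{proof}

\subsubsection{Any number of topics}

In this part $h=1/\alpha$, and constants do not depend on $\alpha$. On $[0,n]$ we have $\psi(\alpha+y)-\psi(\alpha)=hy+O(h^2)$, and the same holds for the derivatives in $y$. By the implicit function theorem, $\log\theta_k=\psi(\alpha)+h\sum_sq_{s,k}+O(h^2)$. Put $\kappa_1=1+(n-1)\rho$, and let $\bar B_k$ be the mean of column $k$. Averaging over documents,
\begin{equation}\label{e:Vred}
\log V^\circ_{i,k}(B)=h\kappa_1B_{i,k}+h(n-1)(1-\rho)\bar B_k+c_i(B)+O(h^2).
\end{equation}
Here $c_i(B)=O(h)$ does not depend on $k$. Both error bounds also hold for the first two derivatives in $B$. In particular the constant in \eqref{e:red} is uniform in $\alpha$. Also $\lambda_1-1=b\kappa_1$ is of order $h$.

\begin{lem}\label{l:basin}
Let $\Psi(B)=-\sum_i\log B_{i,i}$. There is $\Psi_0>0$ such that, for all large $\alpha$, the iterates converge to $I$ from every $B$ with $\Psi(B)<\Psi_0$.
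\end{lem}
\begin{proof}
For small $\Psi_0$ and $h$, formula \eqref{e:Vred} gives $V^\circ_{i,i}-V^\circ_{i,k}\ge h/2$ for $k\ne i$. Since $\sum_kB_{i,k}V^\circ_{i,k}=1$, we get $V^\circ_{i,i}\ge1+\frac h2(1-B_{i,i})$. So the row-stochastic matrix $r_{i,k}=B_{i,k}V^\circ_{i,k}$ has $\Psi(r)\le(1-h/8)\Psi(B)$. We obtain $T^\circ(B)$ from $r$ by normalizing the columns and then the rows. Each time we divide by $K$ numbers with sum $K$, whose product is at most $1$. So neither step increases $\Psi$.
\end{proof}

For $X\in\mathcal S$, there is a unique positive doubly stochastic matrix $S(X)$ with $H(\log S(X))H=X$, where the logarithm is entrywise \citep{sinkhorn}. Consider the flow on $\mathcal S$ given by
\begin{equation}\label{e:flow}
\dot X=S(X)-J/K .
\end{equation}
Let $\mathcal N$ be the open set of those $X$ for which $\Psi(S(X))<\Psi_0$ after some permutation of the columns.

\begin{lem}\label{l:volume}
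The map $S$ is analytic, and $S(X)=J/K+X/K+O(|X|^2)$. From almost every starting point, the flow \eqref{e:flow} enters $\mathcal N$.
\end{lem}
\begin{proof}
The derivative of $S\mapsto H(\log S)H$ is the symmetric operator on $\mathcal S$ with quadratic form $Y\mapsto\sum_{i,k}Y_{i,k}^2/S_{i,k}$. It is positive definite, and the derivative of $S(X)$ is its inverse. This gives the first two claims.

View $S$ as a weighted bipartite graph on rows and columns. Let $Y$ alternate between $+1$ and $-1$ along a cycle. Testing the form on $Y$ shows that the derivative of $S(X)$ has an eigenvalue at least as large as the smallest weight on the cycle. Every doubly stochastic matrix other than a permutation has a cycle in its support. By compactness, the divergence of \eqref{e:flow} is therefore at least some $c>0$ outside $\mathcal N$.

Suppose that a bounded set of positive volume never enters $\mathcal N$. By Liouville's formula, its volume grows at least like $e^{ct}$. But the vector field is bounded, so the set stays in a ball of radius $O(1+t)$. This is a contradiction.
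\end{proof}

\begin{lem}\label{l:good}
There is an open cone $\mathcal G\subset\mathcal S\setminus\{0\}$, whose complement has measure zero, such that every compact $\mathcal C\subset\mathcal G$ is good for all large enough $\alpha$.
\end{lem}
\begin{proof}
\emph{The cone.} All eigenvalues of \eqref{e:flow} at $0$ equal $1/K$. By Poincar\'e's linearization theorem \citep{arnold}, there is an analytic coordinate $Y=X+O(|X|^2)$ near $0$ in which the flow is $\dot Y=Y/K$. Fix a small ball $|Y|\le r_0$ disjoint from $\mathcal N$. Let $\mathcal G$ consist of those $Z\ne0$ for which the flow from $Y=r_0Z/|Z|$ enters $\mathcal N$. This is an open cone. Its complement has measure zero by Lemma~\ref{l:volume}, since the flow preserves directions inside the ball.

For $Z$ in a compact set $\mathcal C\subset\mathcal G$, the entry times are bounded. We may therefore restrict $X$ to a bounded region that depends only on $\mathcal C$. It remains to show that the iteration follows the flow.

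\emph{Leaving the fixed point.} Take $\eta_1=h^3$. Iterate \eqref{e:red} until the first round $t\ge1$ with $\tau\lambda_1^t\ge h^3$. The accumulated relative error is $O(\eta_1+h^3/(\lambda_1-1))=O(h^2)$. So the iterate is $J/K+\tau'(Z+O(h^2))$, with $\tau'$ of order $h^3$.

\emph{Balance.} A positive row-stochastic matrix can be written uniquely as $B_{i,k}\propto S(X)_{i,k}e^{y_k}$, with $X=H(\log B)H$ and $\sum_ky_k=0$. These are smooth coordinates. Write $[y]=\max_ky_k-\min_ky_k$. After the previous step, $X=K\tau'(Z+O(h^2))$ and $[y]=O(h^2|X|)$.

A round first multiplies $B$ entrywise by $V^\circ$, which equals $1$ at $J/K$. It then normalizes the columns and the rows. The normalization is one step of Sinkhorn's algorithm. It fixes $X$ and contracts $[y]$ by a factor $1-c$, uniformly for bounded $X$ \citep{franklin}. By \eqref{e:Vred}, the new coordinates satisfy
\[
X'=X+h\kappa_1(S(X)-J/K)+O(h[y]+h^2|X|),\qquad [y']\le(1-c)[y]+Ch(|X|+[y]).
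\]
For a large constant $C'$ and small $h$, these relations preserve the inequality $[y]\le C'h|X|$. Hence
\[
X'=X+h\kappa_1(S(X)-J/K)+O(h^2|X|),\qquad B=S(X)+O(h).
\]

\emph{Following the flow.} Inside the ball, this reads $Y'=(1+h\kappa_1/K)Y+O(h^2|Y|)$. Reaching radius $r_0$ takes $O(h^{-1}\log(1/h))$ rounds, during which the direction of $Y$ changes by $O(h\log(1/h))$. So as $h\to0$ the iterates pass arbitrarily close to $Y=r_0Z/|Z|$. From there they form an Euler scheme for \eqref{e:flow} over a bounded time. For small $h$, uniformly over $\mathcal C$, they reach a matrix with $\Psi<\Psi_0$ after a permutation of the columns. Lemma~\ref{l:basin} finishes the proof.
\end{proof}

\subsection{Phase III: Absorption, and proof of Theorem~\ref{t:recover}}

For $K=2$ take $\mathcal G=\mathcal S\setminus\{0\}$. The matrix $N\beta^*\beta^{*\top}$ has diagonal entries in $[1,C_2]$ and off-diagonal entries $O(\delta)$. By the central limit theorem, every limit law of the matrix $Z$ in Lemma~\ref{l:block} is a Gaussian on $\mathcal S$, with covariance bounded above and below. So there is a compact $\mathcal C\subset\mathcal G$ that contains $Z$ with probability at least $1-\epsilon/3$ for large $N$. The law of $Z$ does not involve $\alpha$, and neither does $\mathcal C$.

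Fix any $\alpha$ for which $\mathcal C$ is good, using Lemma~\ref{l:line} or~\ref{l:good}. Apply Lemma~\ref{l:power} with $\epsilon/3$. Choose $\eta\le\eta_1$ so small that the error in the formula for $B$ in \eqref{e:state} is at most $\eta_1\tau$ for large $N$. Then $B$ lies in a compact set of positive matrices, independent of $N$, from which $T^\circ$ converges to a permutation. It comes within any prescribed distance of a permutation in a bounded number of rounds. Relabel so that this permutation is $I$.

Let $G=\bigcup_iW_i$. Suppose that $q_j=B_i+o(1)$ for all $j\in G\cap W_i$. By Lemma~\ref{l:docs}, $T(q)_j=T^\circ(B)_i+o(1)$ for the same words, whatever the profiles outside $G$ are. So at some round $t_*+O(1)$, every word of $G\cap W_i$ is within any prescribed distance of $e_i$.

Let $q^\sharp$ assign $e_i$ to the words of $W_i$, and arbitrary vertices to the other words. Then $\pi(q^\sharp)=u+o(1)$, and every row of $P$ gives mass $o(1)$ to the complement of $G$. For $j\in W_i$ and $k\ne i$, we have $V_{j,k}(q^\sharp)=V^\circ_{i,k}(I)+o(1)$, which is bounded away from $1$ by Lemma~\ref{l:line}. By Lemma~\ref{l:absorb}, the profiles in $G$ converge geometrically to their vertices, and so do the $r_j$.

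Finally, $\beta^{t+1}_{k,j}=m_jr_{j,k}/\pi_k$, while $\beta^*_{i,j}=Km^*_j$ on $W_i$ and $m_j=(1+o(1))m^*_j$. Hence
\[
\|\beta^t_i-\beta^*_i\|_1\le o(1)+C(1-\kappa)^{t-t_*}\qquad\text{for all }t\ge t_* .
\]
This proves Theorem~\ref{t:recover}. For $K=2$ the choice of $\alpha$ did not depend on $\epsilon$, so the success probability tends to one. \qed

\section{On seeded initialization}

To prove Theorem~\ref{t:seed} we show that the iterates again reach a state of the form \eqref{e:state}. Constants may now depend on $D_0$.

The seeds are distributed as independent documents from the model. With high probability, their words are distinct and are all anchors. Let $\mathcal J$ be the set of these words, and let $k_j$ be the fitted topic seeded by $j\in\mathcal J$. Then $q^0_j=u$ outside $\mathcal J$, and $q^0_j=u+(e_{k_j}-u)/(K+1)$ on $\mathcal J$.

\paragraph{The seeds as a small force.}
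Define $\hat q^t$ to equal $q^t$ outside $\mathcal J$. On $\mathcal J$, put $\hat q^0=u$ and $\hat q^{t+1}=T(\hat q^t)$. Then $\hat q^{t+1}=T(\hat q^t)+f^t$, where $f^t$ vanishes on $\mathcal J$ and equals $T(q^t)-T(\hat q^t)$ elsewhere. The set $\mathcal J$ has mass $O(1/N)$ under $m$ and under every row of $P$. By \eqref{e:lip}, $\|f^t\|=O(1/N)$ while $\hat q^t$ is near $u$.

Now let $\tau_t=\lambda_1^t/N$, and let $t_*$ be the last round with $\tau_t\le\eta$. By \eqref{e:gronwall}, \eqref{e:T} and \eqref{e:Lt}, we have $\|\hat q^t-u\|=O(\tau_t)$ for $t\le t_*$, and
\begin{equation}\label{e:seedsum}
\hat q^{t_*}-u=\sum_{t<t_*}L^{*(t_*-1-t)}f^t+O(\eta^2)+o(1).
\end{equation}
Inequality \eqref{e:spread} holds for $\hat q$ with an extra term $O(1/N)$. Since $\lambda_0^{t_*}/N\to0$, the anchors of each topic have equal profiles in $\hat q^{t_*}$, up to $o(1)$.

\paragraph{The direction of the force.}
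The $t$-th term in \eqref{e:seedsum} is $O(\eta\lambda_1^{-t})$, so it suffices to evaluate $f^t$ for each fixed $t$. Consider a document with one word of profile $u+p(e_k-u)$, where $p>0$, and $n-1$ words of profile $u$. By \eqref{e:stat}, $\theta_k$ exceeds the other coordinates of $\theta$, which are equal. So every $\phi_s-u$ is a positive multiple of $e_k-u$.

By induction, at a fixed round $t$ each seed word has profile $u+p_t(e_{k_j}-u)+o(1)$, with $p_t>0$. All other words have profile $u+O(1/N)$. By Lemma~\ref{l:docs}, a document around a word $j\notin\mathcal J$ contains two seed words with probability $o(1/N)$. Let $\Xi$ be the array with row $e_{k_j}$ for $j\in\mathcal J$ and zero rows elsewhere. Using \eqref{e:norm}, outside $\mathcal J$ we get
\[
f^t=b_tP^*\Xi H+(\text{an array with equal rows})+o(1/N)
\]
for some constant $b_t>0$. The matrix $H\beta^*$ kills arrays with equal rows, and $H\beta^*P^*=\rho(H+O(\delta))\beta^*$. The rows in $\mathcal J$ contribute only $O(N^{-2})$ to $\beta^*f^t$. By \eqref{e:iso} and \eqref{e:seedsum}, statement \eqref{e:state} therefore holds for the anchors outside $\mathcal J$, with
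\[
Z=\frac{N}{\sqrt{D_0}}H\beta^*\Xi H,\qquad \tau=\tau_{t_*}\sqrt{D_0}\,\rho\sum_{t\ge0}b_t\lambda_1^{-t-1}.
\]
Here $\tau$ is of order $\eta$, as before.

\paragraph{The law of $Z$.}
The columns of $N\beta^*\Xi$ are independent. Each is a sum of $D_0$ independent copies of the bounded vector $X=(N\sum_s\beta^*_{i,w_s})_i$. Multiplying by $H$ on the right removes their common mean.

For each $i$, with probability bounded below, all $n$ words of a document lie in $W_i$ and satisfy $\beta^*_{i,w_s}\ge1/(2N)$. In that case $X=ye_i$ with $y\ge n/2$. Hence the covariance of $X$ is bounded below on vectors with zero sum. By the central limit theorem, every limit law of $Z$ as $D_0,N\to\infty$ is a Gaussian on $\mathcal S$, with covariance bounded above and below. So there are $D_1$ and a compact $\mathcal C\subset\mathcal G$ with $\Pr[Z\in\mathcal C]\ge1-\epsilon/2$ for $D_0\ge D_1$ and large $N$.

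The proof of Theorem~\ref{t:recover} now applies with $G=\bigcup_iW_i\setminus\mathcal J$. \qed

\section{Estimates on number of documents}

\begin{lem}\label{l:docs}
Assume comparable frequencies and $D\ge N^2\log^4N$. Let $\epsilon_N=\log^{-3/2}N$. Fix a partition of the vocabulary into a bounded number of classes. With high probability, uniformly in $j,j',j''$:
\begin{itemize}
\item $m_j=(1+O(\epsilon_N))m^*_j$, \ $P_{j,j'}=P^*_{j,j'}+O(\epsilon_N/N)$, and $\omega=O(N^{-1/2})$;
\item the law of the classes of $w_2,\dots,w_n$, given $w_1=j$, is within $o(1)$ of its population version;
\item if $n\ge3$, then $\Pr[w_2=j',w_3=j''\mid w_1=j]=o(1/N)$.
\end{itemize}
\end{lem}
\begin{proof}
The corpus probability of any event is an average of $D$ independent variables in $[0,1]$. Let its mean be $p$. By Bernstein's inequality, it deviates from $p$ by $O(\sqrt{p\log N/D}+\log N/D)$, except with probability $N^{-4}$.

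We apply this to $O(N^3)$ events. The mean is $O(1/N)$ for $w_1=j$, with or without a prescribed pattern of classes. It is $O(N^{-2})$ for a prescribed pair of words, and for $w_1=j$ together with a repeated word. It is $O(N^{-3})$ for a prescribed triple. Dividing by $m_j$, which is of order $1/N$, gives all the claims.
\end{proof}

In the proofs above, the classes are $W_1,\dots,W_K$ and the set of remaining words.

\begin{thebibliography}{99}

\bibitem[Anandkumar et~al.(2012)]{anandkumar}
A.~Anandkumar, D.~Foster, D.~Hsu, S.~Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. \emph{NIPS}, 2012.

\bibitem[Arnold(1988)]{arnold}
V.~I. Arnold. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. Springer, 1988.

\bibitem[Arora et~al.(2012)]{agm}
S.~Arora, R.~Ge and A.~Moitra. Learning topic models -- going beyond SVD. \emph{FOCS}, 2012.

\bibitem[Awasthi and Risteski(2015)]{ar}
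P.~Awasthi and A.~Risteski. On some provably correct cases of variational inference for topic models. \emph{NIPS}, 2015. arXiv:1503.06567.

\bibitem[Blei et~al.(2003)]{blei}
D.~Blei, A.~Ng and M.~Jordan. Latent Dirichlet allocation. \emph{JMLR}, 3, 2003.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cheung and Piliouras(2019)]{cheung}
Y.~K. Cheung and G.~Piliouras. Vortices instead of equilibria in minmax optimization: chaos and butterfly effects of online learning in zero-sum games. \emph{COLT}, 2019.

\bibitem[Daskalakis et~al.(2017)]{daskalakis}
C.~Daskalakis, C.~Tzamos and M.~Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}, 2017.

\bibitem[Franklin and Lorenz(1989)]{franklin}
J.~Franklin and J.~Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra and its Applications}, 114/115, 1989.

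\bibitem[Ghorbani et~al.(2019)]{gjm}
B.~Ghorbani, H.~Javadi and A.~Montanari. An instability in variational inference for topic models. \emph{ICML}, 2019. arXiv:1802.00568.

\bibitem[Jin et~al.(2016)]{jin}
C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~Wainwright and M.~Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NIPS}, 2016.

\bibitem[Lancichinetti et~al.(2014)]{lancichinetti}
A.~Lancichinetti, M.~I. Sirer, J.~X. Wang, D.~Acuna, K.~K\"ording and L.~A.~N. Amaral. A high-reproducibility and high-accuracy method for automated topic classification. arXiv:1402.0422, 2014.

\bibitem[Li et~al.(2016)]{llr}
Y.~Li, Y.~Liang and A.~Risteski. Recovery guarantee of non-negative matrix factorization via alternating updates. \emph{NIPS}, 2016.

\bibitem[Pati et~al.(2018)]{pati}
D.~Pati, A.~Bhattacharya and Y.~Yang. On statistical optimality of variational Bayes. \emph{AISTATS}, 2018.

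\bibitem[Sarkar et~al.(2021)]{sarkar}
P.~Sarkar, Y.~X.~R. Wang and S.~S. Mukherjee. When random initializations help: a study of variational inference for community detection. \emph{JMLR}, 22, 2021.

\bibitem[Sinkhorn(1964)]{sinkhorn}
R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[St\"oger and Soltanolkotabi(2021)]{stoger}
D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.

\bibitem[Sznitman(1991)]{sznitman}
A.-S. Sznitman. Topics in propagation of chaos. \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}. Springer, 1991.

\bibitem[Tropp(2012)]{tropp}
J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Wang and Blei(2019)]{wangblei}
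Y.~Wang and D.~Blei. Frequentist consistency of variational Bayes. \emph{JASA}, 114, 2019.

\bibitem[Xu et~al.(2016)]{xu}
J.~Xu, D.~Hsu and A.~Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. \emph{NIPS}, 2016.

\bibitem[Zhong et~al.(2025)]{zhong}
C.~Zhong, S.~Mukherjee and B.~Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893, 2025.

\bibitem[Zhou et~al.(2025)]{zhou}
M.~Zhou, W.~Xu, M.~Fazel and S.~Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. Preprint, 2025.

\end{thebibliography}
\end{document}
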